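\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\conv}{\mathop{\mathbf{conv}}\nolimits}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ellipsoid or Simplex:\\ Symmetry and Rounding in Sections of Polynomial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best rounding factor of a $k$-dimensional convex body lies between $1$, the value for an ellipsoid, and $k$, the value for a simplex. We prove that every convex body $S\subset\R^n$ comes close to one of these two extremes in an affine section of polynomially large dimension. For any fixed accuracy, if
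\[
 k\,\ell^{4/3}\le c\,\frac{n^{1/3}}{\log^4 n}\,,
\]
then $S$ has a $k$-dimensional section that is almost an ellipsoid, or an $\ell$-dimensional section that is almost a simplex and whose Minkowski symmetry is almost $1/\ell$. In particular one can take $k=\ell=n^{1/7-o(1)}$, or $n^{1/11-o(1)}$ if both alternatives are measured in Banach--Mazur distance. By comparison, Dvoretzky's theorem gives dimension of order $\log n$, the ball-or-cube theorem of Alon and Milman gives $e^{c\sqrt{\log n}}$, and both orders are optimal for central sections.

The main step is a symmetry-dependent estimate. For every $\alpha\in[8/n,1]$, some hyperplane section of $S$ has symmetry less than $\alpha$ or volume ratio $O((n/\alpha^2)^{1/3}\log^2n)$.

We also show that the exponent $1/7$ cannot be raised beyond $1/2$. For semialgebraic bodies we prove that $1/2$ is the correct exponent: the condition $k\ell<n$ suffices at every accuracy.
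\end{abstract}

\section{Introduction}

Let $S\subset\R^n$ be a convex body. A \emph{$\rho$-rounding} of $S$ consists of a point $z$ and an origin-centered ellipsoid $E$ with $E\subseteq S-z\subseteq\rho E$. The \emph{symmetry} of $S$ is
\[
 \sym(S):=\max_{x\in S}\sym(x,S)\,,\qquad
 \sym(x,S):=\max\{\alpha\ge0:-\alpha(S-x)\subseteq S-x\}\,,
\]
and a maximizing $x$ is a \emph{Minkowski center}. The least rounding factor $\rho(S)$ satisfies
\begin{equation}\label{eq:XF}
 \frac1{\sym(S)}\le\rho(S)\le\sqrt{\frac n{\sym(S)}}\,.
\end{equation}
The first inequality is immediate. The second refines the theorem of \citet{John}. It was conjectured by \citet{BF} and proved by \citet{XF}; see also \citet{BGG} for a version with two centers.

Small symmetry is therefore an obstruction to good rounding. It is not the only one, since the cube has symmetry $1$ and rounding factor $\sqrt n$. However, a hyperplane passing near a vertex cuts the cube in a simplex, so the obstruction reappears in the sections of the cube. This suggests the following question. If no section of $S$ has small symmetry, must some large section of $S$ be very well rounded? Here a \emph{$k$-dimensional section} is a $k$-dimensional set $S\cap A$, where $A$ is an affine subspace of dimension $k$. In the language of conic optimization, we are asking whether every proper cone has a large slice resembling either a second-order cone or a nonnegative orthant.

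The classical results concern sections through a fixed center. Dvoretzky's theorem provides a section of dimension $c(\varepsilon)\log n$ with a $(1+\varepsilon)$-rounding, and the cube shows that $\log n$ is the right order \citep{Dvoretzky,Milman71,FLM}. The dependence on $\varepsilon$, which is a separate question, was recently improved by \citet{KM}.

Larger sections can be found by allowing a second model body. \citet{AM} proved that every centrally symmetric body has a central section of dimension $e^{c(\varepsilon)\sqrt{\log n}}$ that is close to an ellipsoid or to a parallelepiped. This order is optimal, as the unit ball of $\ell_p^n$ with $p=\sqrt{\log n}$ shows. \citet{Naszodi} gave a version for nonsymmetric bodies. Analogous combinatorial questions about faces and quotients of polytopes were studied by \citet{Kalai}.

Our main result is that, with the simplex as the second model and with no prescribed center, the dimension becomes a power of $n$. To our knowledge no polynomial bound was known, even for centrally symmetric $S$.

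\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Let $S\subset\R^n$ be a convex body, $n\ge2$, let $\varepsilon,\gamma\in(0,1]$, and let $k,\ell$ be positive integers with
\begin{equation}\label{eq:condition}
 \frac{k}{\varepsilon^2}\left(\frac{\ell}{\gamma}\right)^{4/3}\le c\,\frac{n^{1/3}}{\log^4n}\,.
\end{equation}
Then at least one of the following holds.
\begin{itemize}
\item[(i)] $S$ has a $k$-dimensional section that admits a $(1+\varepsilon)$-rounding.
\item[(ii)] $S$ has an $\ell$-dimensional section $P$ such that, for some $\ell$-dimensional simplex $T$,
\begin{equation}\label{eq:simplicial}
 T\subseteq P\subseteq T+\gamma(T-T)\qquad\text{and}\qquad \sym(P)\le\frac{1+\gamma}{\ell}\,.
\end{equation}
\end{itemize}
\end{theorem}

In case (ii) we have $\rho(P)\ge\ell/(1+\gamma)$ by \eqref{eq:XF}. Thus every convex body has a section of dimension $n^{1/7-o(1)}$ whose rounding factor is almost the best possible or almost the worst possible. A smaller choice of $\gamma$ gives a statement in Banach--Mazur distance. We say that $P$ is \emph{$\varepsilon$-close} to a convex set $D$ if $D-z\subseteq P-z\subseteq(1+\varepsilon)(D-z)$ for some $z\in D$.

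\begin{corollary}\label{cor:BM}
There is a universal constant $c>0$ such that, whenever $n\ge2$, $\varepsilon\in(0,1]$ and $m$ is a positive integer with $m^{11}\le c\,\varepsilon^{10}n/\log^{12}n$, every convex body in $\R^n$ has an $m$-dimensional section that is $\varepsilon$-close to an ellipsoid or to a simplex.
\end{corollary}

A positively curved body has tiny sections that are nearly ellipsoids, and a simple polytope has tiny sections that are simplices. These facts do not yield Theorem~\ref{thm:main} by approximation, because the sections may degenerate in the limit. Our proof uses neither curvature nor faces. It works in a hyperplane whose relative depth in $S$ is at least $n^{-1/2}$, and whose normal is a uniformly random point $X$ of the polar body.

The resulting section has small volume. If it is fairly symmetric and contains no large ball, then a slight enlargement of the polar body has a long chord through $X$. We rule this out by showing that points can be moved along extremal chords with only a second-order loss of volume. Long chords through most points would then carry too much mass into the tails of $X$.

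Section~\ref{sec:hyperplane} carries out this argument. In Section~\ref{sec:proof} we extract a simplex from a body of small symmetry and prove Theorem~\ref{thm:main}. In Section~\ref{sec:semi} we show that for semialgebraic bodies, which include the bounded feasible regions of linear, second-order cone and semidefinite programs, condition \eqref{eq:condition} can be replaced by $k\ell<n$. In Section~\ref{sec:sharp} we show that this last condition has the right order. For general bodies we do not determine the optimal exponent when $k=\ell$; our results place it between $1/7$ and $1/2$.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B_2^n$ for its unit ball, and $G$ for a standard Gaussian vector. For a compact convex set $D$, let $h_D(u):=\max_{y\in D}\ip uy$. If $0\in\operatorname{int}D$, then $\|\cdot\|_D$ is the gauge of $D$ and $D^\circ:=\{h_D\le1\}$ is its polar. Symmetry and roundings of a section are taken within its affine hull. The letters $c,C$ denote positive universal constants that may change from line to line, whereas $c_0,C_1$ are fixed.

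\section{Symmetry-dependent volume ratio of a hyperplane section}\label{sec:hyperplane}

In this section we prove the following estimate, on which Theorem~\ref{thm:main} rests. Recall that the Santal\'o point of $S$ is the interior point $z$ for which $(S-z)^\circ$ has its centroid at the origin.

\begin{lemma}\label{lem:hyperplane}
Let $S\subset\R^n$ be a convex body with Santal\'o point at the origin, $n\ge8$. Let $\alpha\in[8/n,1]$ and $\tau:=(\alpha^2/n)^{1/3}$. There is $x\ne0$ such that the section
\begin{equation}\label{eq:section}
 S':=\{\xi\in S:\ip x\xi=(1-\tau)h_S(x)\}
\end{equation}
either satisfies $\sym(S')<\alpha$ or contains an ellipsoid $E$ with
\begin{equation}\label{eq:vr}
 \left(\frac{\vol_{n-1}(S')}{\vol_{n-1}(E)}\right)^{1/(n-1)}\le C\left(\frac{n}{\alpha^2}\right)^{1/3}\log^2n\,.
\end{equation}
\end{lemma}

The volume ratio of a general body can be of order $\sqrt n$, as it is for the cube. The improvement of this exponent in \eqref{eq:vr} is what produces nearly ellipsoidal sections of polynomial dimension. We first collect the known results that we use, then prove an estimate for chords and an estimate for caps, and finally combine them.

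\subsection{Known estimates for isotropic bodies}

A convex body $K\subset\R^n$ is \emph{isotropic} if a uniformly distributed point $X\in K$ has mean zero and identity covariance. Let $n\ge8$ and $\omega:=\log^2n$. We use the following facts. The classical inequalities named below can be found in \citet{AGM}.

\begin{itemize}
\item[(F1)] If $K$ is isotropic, then $\vol_n(K)\ge c^n$ and $\vol_n(K^\circ)\le(C/n)^n$.
\item[(F2)] If $K$ is isotropic and $r>0$, then $K-K$ is covered by at most $\exp(C\omega^2n^2/r^2)$ Euclidean balls of radius $r$.
\item[(F3)] If $K$ is isotropic and $\phi\le|\cdot|$ is a seminorm, then $\E\exp(c_0\phi(X)/\omega)\le2\exp(\E\phi(G))$.
\item[(F4)] Every convex body $D\subset\R^n$ is covered by at most $C^n$ translates of an origin-centered ellipsoid $E_D$ with $\vol_n(E_D)=\vol_n(D)$.
\end{itemize}

Fact (F1) is the slicing theorem of \citet{KL} together with the Blaschke--Santal\'o inequality. Fact (F2) follows by Sudakov's inequality from the bound $\E h_K(G)\le C\omega n$ of \citet[Theorem~1.2 with $p=n$]{EMilman}. Fact (F4) is the $M$-ellipsoid theorem of \citet{Milman86} applied to $D-D$, together with the Rogers--Shephard inequality.

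For (F3), \citet{Klartag} proved that $\operatorname{Var}f(Y)\le C\log n\,\E|\nabla f(Y)|^2$ for every isotropic log-concave $Y$ in $\R^n$. Applied to quadratic forms, this bounds the Frobenius norm of $\E[\ip Y\theta YY^\top]$ by $C\sqrt{\log n}$ for unit vectors $\theta$. Theorem~1 of \citet{EL} then gives $\E\phi(X)\le C\log n\,\E\phi(G)$. The same Poincar\'e inequality gives $\E\exp\bigl(c(\phi(X)-\E\phi(X))/\sqrt{\log n}\bigr)\le2$ \citep{GM}. These two bounds imply (F3).

\subsection{Moving points along extremal chords}

Fix a convex body $L\subset\R^n$ and $\alpha\in(0,1]$. For $x\in L$ and $\theta\in\R^n$ define
\begin{equation}\label{eq:N}
 N(x):=\{v:x+v\in L,\ x-\alpha v\in L\}\,,\qquad H_\theta(x):=\max_{v\in N(x)}\ip\theta v\,.
\end{equation}
Thus $N(x)$ describes the segments in $L$ that $x$ divides in the ratio $\alpha:1$. For $\alpha=1$ it is the Macbeath region at $x$. Since $\{(x,v):v\in N(x)\}$ is convex, $H_\theta$ is concave and nonnegative on $L$. If $\theta\neq0$, it is positive on $\operatorname{int}L$.

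Given $v\in N(x)$, we parametrize the corresponding segment by
\[
 x_s:=\lambda_s(x+v)+(1-\lambda_s)(x-\alpha v)\,,\qquad \lambda_s:=\frac{\alpha e^s}{1+\alpha e^s}\,,\qquad s\in\R\,,
\]
so that $x_0=x$. For $\delta\in(0,1]$ put
\begin{equation}\label{eq:kappa}
 \kappa:=\frac{(1+\alpha e^\delta)(1+\alpha e^{-\delta})}{(1+\alpha)^2}
 =1+\frac{2\alpha(\cosh\delta-1)}{(1+\alpha)^2}\le\min\{2,\,e^{2\alpha\delta^2}\}\,.
\end{equation}
A direct calculation gives
\begin{equation}\label{eq:displacement}
 x_\delta-x_{-\delta}=\frac{2\alpha\sinh\delta}{(1+\alpha)\kappa}\,v\,,\qquad\text{where}\quad
 \frac{2\alpha\sinh\delta}{(1+\alpha)\kappa}\ge\frac{\alpha\delta}2\,.
\end{equation}
Both $\log\lambda_s$ and $\log(1-\lambda_s)$ are $1$-Lipschitz in $s$. Hence $x_s$ is a convex combination of $x_{s'}$, with weight $e^{-|s-s'|}$, and another point of the segment. Consequently every concave $u:L\to[0,\infty)$ satisfies
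\begin{equation}\label{eq:harnack}
 e^{-\delta}u(x)\le u(x_{\pm\delta})\le e^\delta u(x)\,.
\end{equation}

The next lemma says that moving every point in both directions along a $\theta$-extremal segment loses volume only to second order in $\delta$. The proof parametrizes a Minkowski sum by a sum of gradient maps, an idea we take from \citet{ADM}. For polytopes it corresponds to the mixed subdivisions of \citet{HS}.

\begin{lemma}\label{lem:slide}
Let $\theta\in\R^n$, $\zeta>0$ and $\delta\in(0,1]$. Let $f,g:L\to[0,\infty)$ be Borel functions such that
\[
 f(x)\le\sqrt{g(x_\delta)\,g(x_{-\delta})}
\]
for every $x\in L$ and every $v\in N(x)$ with $\ip\theta v\ge H_\theta(x)-\zeta$. Then $\int_Lf\le e^{\alpha\delta^2n}\int_Lg$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto $L$, and let $R:=\operatorname{diam}(L)^2/\zeta$. For $z\in\R^n$ set
\[
 a(z):=\Pi(z+R\theta)\,,\qquad b(z):=\Pi(z)\,,\qquad \Phi_s(z):=\lambda_sa(z)+(1-\lambda_s)b(z)\,.
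\]
Fix $z$, and let $x:=\Phi_0(z)$ and $v:=a-x$. Then $b=x-\alpha v$, so $v\in N(x)$ and $x_s=\Phi_s(z)$. For any $v'\in N(x)$, the optimality conditions of the two projections, tested at $x+v'$ and $x-\alpha v'$, read
\[
 \ip{z+R\theta-a}{v'-v}\le0\,,\qquad \ip{z-b}{v'-v}\ge0\,.
\]
Subtracting yields $R\ip\theta{v'-v}\le\ip{a-b}{v'-v}\le\operatorname{diam}(L)^2$. Hence $\ip\theta v\ge H_\theta(x)-\zeta$, and
\begin{equation}\label{eq:pointwise}
 f(\Phi_0(z))\le\sqrt{g(\Phi_\delta(z))\,g(\Phi_{-\delta}(z))}\qquad\text{for all }z\,.
\end{equation}

The Lipschitz map $\Pi$ is the gradient of the convex function $\psi(z):=\max_{y\in L}(\ip zy-|y|^2/2)$, and $\psi-h_L$ is bounded. Thus $\Phi_s$ is a Lipschitz map into $L$, and it is the gradient of a convex function $\Psi_s$ with $\Psi_s-h_L$ bounded. The conjugate $\Psi_s^*$ is finite on $L$, so $\Phi_s^{-1}(x)=\partial\Psi_s^*(x)$ is a single point for almost every $x\in L$. The derivatives $U:=Da(z)$ and $V:=Db(z)$ exist and are symmetric positive semidefinite for almost every $z$. By the area formula, every Borel $F\ge0$ satisfies
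\begin{equation}\label{eq:area}
 \int_LF=\int_{\R^n}F(\Phi_s(z))\,J_s(z)\,dz\,,\qquad J_s:=\frac{\det(\alpha e^sU+V)}{(1+\alpha e^s)^n}\,.
\end{equation}

The polynomial $t\mapsto\det(tU+V)$ has nonnegative coefficients. This follows from simultaneous diagonalization when $V$ is definite, and by continuity in general. The Cauchy--Schwarz inequality therefore gives
\[
 \det(\alpha U+V)^2\le\det(\alpha e^\delta U+V)\det(\alpha e^{-\delta}U+V)\,.
\]
By \eqref{eq:kappa} we obtain $J_0\le\kappa^{n/2}\sqrt{J_\delta J_{-\delta}}\le e^{\alpha\delta^2n}\sqrt{J_\delta J_{-\delta}}$. Combining this with \eqref{eq:pointwise} and \eqref{eq:area}, and using Cauchy--Schwarz once more,
\[
 \int_Lf\le e^{\alpha\delta^2n}\int_{\R^n}\sqrt{g(\Phi_\delta)J_\delta}\,\sqrt{g(\Phi_{-\delta})J_{-\delta}}\;dz\le e^{\alpha\delta^2n}\int_Lg\,.\qedhere
\]
\end{proof}

\subsection{Chords through a random point}

The direction of a long chord through $x$ may depend on $x$, so we must treat many directions $\theta$ together. A union bound over $m$ directions would add $\log m$ to the exponent. We instead select the direction with slowly varying weights, which adds only $O(\delta\log m)$.

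\begin{lemma}\label{lem:moment}
Let $K\subset\R^n$ be a convex body with $0\in\operatorname{int}K$, and let $X$ be uniform in $K$. Let $\alpha,\eta,\delta\in(0,1]$, and define $N(x)$ by \eqref{eq:N} with $L:=(1+\eta)K$. Let $\{\theta_1,\ldots,\theta_m\}$ be a set of nonzero vectors that is closed under negation, and put
\[
 \phi(v):=\max_j\ip{\theta_j}v\,,\qquad H(x):=\max_{v\in N(x)}\phi(v)\,,\qquad p:=\log_2(2m)\,.
\]
Then
\[
 \E\,e^{\alpha\delta H(X)/8}\le2\exp\bigl(\alpha\delta^2n+\delta\eta n+2\delta p\bigr)\,\E\,e^{2\phi(X)}\,.
\]
\end{lemma}

\begin{proof}
Write $H_j:=H_{\theta_j}$, so that $H=\max_jH_j$. Define $w_j:=H_j^p/\sum_iH_i^p$ on $\operatorname{int}L$, and $w_j:=0$ on the boundary. For $\zeta>0$ let
\[
 f_j:=e^{-2\delta p}\,w_j\,e^{\alpha\delta(H_j-\zeta)/4}\,\mathbf 1_K\,,\qquad
 g_j:=w_j\,e^{\phi}\,\mathbf 1_{(1+\delta\eta)K}\,.
\]
We verify the hypothesis of Lemma~\ref{lem:slide} for $f_j,g_j,\theta_j$. Let $x\in K$ and $v\in N(x)$ with $\ip{\theta_j}v\ge H_j(x)-\zeta$. Applying \eqref{eq:harnack} to $u:=1+\eta-\|\cdot\|_K$ gives
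\[
 \|x_{\pm\delta}\|_K\le1+(1-e^{-\delta})\eta\,,
\]
so $x_{\pm\delta}$ lie in $(1+\delta\eta)K$ and in $\operatorname{int}L$. Applying \eqref{eq:harnack} to each $H_i$ gives $w_j(x_{\pm\delta})\ge e^{-2\delta p}w_j(x)$. Since $\phi$ is a seminorm, \eqref{eq:displacement} gives
\[
 \phi(x_\delta)+\phi(x_{-\delta})\ge\phi(x_\delta-x_{-\delta})\ge\tfrac{\alpha\delta}2\,\phi(v)\ge\tfrac{\alpha\delta}2\,(H_j(x)-\zeta)\,.
\]
These three facts prove the hypothesis.

Sum the conclusion of Lemma~\ref{lem:slide} over $j$ and let $\zeta\downarrow0$. Since $\sum_jw_j=1$ on $\operatorname{int}L$,
\[
 e^{-2\delta p}\int_K\sum_jw_j\,e^{\alpha\delta H_j/4}
 \le e^{\alpha\delta^2n}\int_{(1+\delta\eta)K}e^\phi
 \le e^{\alpha\delta^2n+\delta\eta n}\int_Ke^{2\phi}\,.
\]
At each $x\in K$, the indices with $H_j<H/2$ have total weight at most $m2^{-p}=\frac12$. The integrand on the left is therefore at least $\frac12e^{\alpha\delta H/8}$.
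\end{proof}

\begin{lemma}\label{lem:chords}
Let $K\subset\R^n$ be isotropic, and let $\alpha,\tau$ be as in Lemma~\ref{lem:hyperplane}. Define $N(x)$ by \eqref{eq:N} with $L:=(1+2\tau)K$. With probability at least $7/8$,
\[
 N(X)\subseteq rB_2^n\,,\qquad\text{where }\ r:=C_1\,\omega\,(n^2/\alpha)^{1/3}\,.
\]
\end{lemma}

\begin{proof}
Let $q:=(\alpha n)^{1/3}\ge2$. Then $\tau=\alpha/q\le\frac12$ and $r=C_1\omega n/q$. Every $N(x)$ lies in $L-L\subseteq2(K-K)$. By (F2), if $C_1$ is large enough, this set is covered by at most $e^{q^2}$ balls of radius $r/2$. We may assume that some center is nonzero, since otherwise there is nothing to prove.

Let the $\theta_j$ be the vectors $\pm\frac{c_0}{2\omega}\,y/|y|$, where $y$ runs over the nonzero centers. Then $m\le2e^{q^2}$ and $p\le2q^2$. Also $\E\max_y|\ip{y/|y|}G|\le\sqrt{2\log m}\le2q$, so (F3) yields $\E e^{2\phi(X)}\le2e^{2q}$. Apply Lemma~\ref{lem:moment} with $\delta:=1/q$ and $\eta:=2\tau$. Since
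\[
 \alpha\delta^2n=q\,,\qquad\delta\eta n=2q\,,\qquad2\delta p\le4q\,,
\]
we obtain $\E e^{\alpha\delta H(X)/8}\le4e^{9q}$.

Suppose that $N(x)\not\subseteq rB_2^n$. As $N(x)$ is convex and contains $0$, it contains a vector $v$ with $|v|=r$. Some center $y$ has $|y-v|\le r/2$, and then $\ip yv\ge r^2/2$ and $0<|y|\le3r/2$. Hence $H(x)\ge c_0r/(6\omega)$, and
\[
 \frac{\alpha\delta H(x)}8\ge\frac{c_0C_1}{48}\,q\ge11q
\]
for $C_1$ large enough. By Markov's inequality this happens with probability at most $4e^{-2q}<1/8$.
\end{proof}

\subsection{The volume of a random cap}

The next estimate says that, on average, the caps of $K^\circ$ are no larger than those of a Euclidean ball, up to a factor $C^n$. Estimates of this kind underlie the coverings of \citet{AFM}. We give a short proof using the change of variables of \citet{Minty}.

\begin{lemma}\label{lem:caps}
Let $K\subset\R^n$ be isotropic, $S:=K^\circ$ and $\tau>0$. The caps $D(x):=\{\xi\in S:\ip x\xi\ge h_S(x)-\tau\}$ satisfy
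\[
 \E\vol_n(D(X))\le\left(C\sqrt\tau/n\right)^n .
\]
\end{lemma}

\begin{proof}
Write the ellipsoids from (F4) as $E_K=UB_2^n$ and $E_S=VB_2^n$ with $U,V$ positive definite. The positive definite matrix $A:=U^{-1}(UV^2U)^{1/2}U^{-1}$ satisfies $AU^2A=V^2$, so $AE_K=E_S$. Therefore $\det A=\vol_n(S)/\vol_n(K)$. Moreover $AK+S$ is covered by $C^n$ translates of $2E_S$, so $\vol_n(AK+S)\le C^n\vol_n(S)$.

Let $\Omega:=\{(x,\xi):x\in K,\ \xi\in D(x)\}$. Any two points of $\Omega$ satisfy $\ip{x-x'}{\xi-\xi'}\ge-2\tau$. If in addition $Ax+\xi=Ax'+\xi'$, then $\ip{x-x'}{A(x-x')}\le2\tau$. In the volume-preserving coordinates $(x,z)$ with $z:=Ax+\xi$, the variable $z$ thus lies in $AK+S$, and for fixed $z$ the variable $x$ lies in a translate of $\sqrt{2\tau}A^{-1/2}B_2^n$. Hence
\[
 \E\vol_n(D(X))=\frac{\vol_{2n}(\Omega)}{\vol_n(K)}\le C^n\tau^{n/2}\vol_n(B_2^n)\sqrt{\frac{\vol_n(S)}{\vol_n(K)}}\,.
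\]
The claim follows from (F1) and $\vol_n(B_2^n)\le(C/\sqrt n)^n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyperplane}}

\begin{proof}[Proof of Lemma~\ref{lem:hyperplane}]
The statement is invariant under invertible linear maps, so we may assume that $K:=S^\circ$ is isotropic. Then $h_S=\|\cdot\|_K$. Let $L$, $N(x)$ and $r$ be as in Lemma~\ref{lem:chords}. There is a point $x\in K$ with
\[
 N(x)\subseteq rB_2^n\,,\qquad\vol_n(D(x))\le4(C\sqrt\tau/n)^n\,,\qquad|x|\le2\sqrt n\,,\qquad h:=h_S(x)\in[\tfrac12,1]\,.
\]
Indeed, by Lemmas~\ref{lem:chords} and~\ref{lem:caps} and Markov's inequality, these conditions fail for $X$ with probabilities at most $\frac18$, $\frac14$, $\frac14$ and $2^{-n}$. Define $S'$ by \eqref{eq:section}, choose $\xi_0\in S$ with $\ip x{\xi_0}=h$, and put
\[
 Q:=S'-(1-\tau)\xi_0\subset x^\perp .
\]
Since $(1-\tau)\xi_0\in\operatorname{int}S$, the origin is an interior point of $Q$ relative to $x^\perp$.

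We first bound the volume of $S'$. The pyramid with base $S'$ and apex $\xi_0$ lies in $D(x)$ and has height $\tau h/|x|\ge\tau/(4\sqrt n)$. Since $4/n\le\tau\le\frac12$,
\begin{equation}\label{eq:volume}
 \vol_{n-1}(S')\le\frac{4n^{3/2}}\tau\,\vol_n(D(x))\le\left(C\sqrt\tau/n\right)^{n-1}.
\end{equation}

Next we show that
\begin{equation}\label{eq:width}
 \max\{h_Q(u),\ \alpha h_Q(-u)\}\ge\frac{\tau}{2r}\,|u|\qquad\text{for all }u\in x^\perp .
\end{equation}
For $u\neq0$, scale $u$ so that the left side equals $\tau h$. It then suffices to prove $|u|\le r$. Let $v:=u-h^{-1}\ip u{\xi_0}x$. Then $|v|\ge|u|$ and $\ip v{\xi_0}=0$, and $h_{S'}(v)=h_Q(u)\le\tau h$. Take any $\xi\in S$, and write $\ip x\xi=(1-\sigma)h$ with $\sigma\ge0$.
\begin{itemize}
\item If $\sigma\ge\tau$, then $\xi_0+\frac\tau\sigma(\xi-\xi_0)\in S'$. Hence $\ip v\xi\le\sigma h$ and $\ip{x+v}\xi\le h$.
\item If $\sigma<\tau$, then $\frac{1-\tau}{1-\sigma}\,\xi\in S'$. Hence $\ip v\xi\le2\tau h$ and $\ip{x+v}\xi\le(1+2\tau)h$.
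\end{itemize}
Thus $\|x+v\|_K\le1+2\tau$, that is, $x+v\in L$. Since $h_Q(-\alpha u)\le\tau h$, the same argument gives $x-\alpha v\in L$. Therefore $v\in N(x)$ and $|u|\le|v|\le r$, which proves \eqref{eq:width}.

Now suppose that $\sym(S')\ge\alpha$, and let $y$ be a Minkowski center of $Q$. For $u\in x^\perp$ we have $h_{Q-y}(u)\ge\alpha h_{Q-y}(-u)$, and so
\[
 h_{Q-y}(u)\ge\frac\alpha{1+\alpha}\bigl(h_Q(u)+h_Q(-u)\bigr)\ge\frac\alpha2\,h_Q(-u)\,.
\]
We place the center halfway between $0$ and $y$. By \eqref{eq:width},
\[
 h_{Q-y/2}(u)=\tfrac12h_Q(u)+\tfrac12h_{Q-y}(u)\ge\tfrac14\max\{h_Q(u),\alpha h_Q(-u)\}\ge\frac\tau{8r}\,|u|\,.
\]
Hence $S'$ contains an $(n-1)$-dimensional ball $E$ of radius $\tau/(8r)$. Together with \eqref{eq:volume}, this bounds the left side of \eqref{eq:vr} by
\[
 C\cdot\frac{\sqrt\tau}n\cdot\sqrt n\cdot\frac{r}{\tau}=\frac{Cr}{\sqrt{\tau n}}=CC_1\,\omega\left(\frac n{\alpha^2}\right)^{1/3}.\qedhere
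\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The two outcomes of Lemma~\ref{lem:hyperplane} lead to the two alternatives of Theorem~\ref{thm:main}. We first show that small symmetry forces a section close to a simplex. The proof samples from a dual certificate for the symmetry, of the kind that goes back to \citet{Klee}.

\begin{lemma}\label{lem:simplex}
Let $\gamma\in(0,1]$ and let $\ell$ be a positive integer. Every convex body $Q$ with $\sym(Q)\le\gamma/(32\ell)$ has an $\ell$-dimensional section $P$ satisfying \eqref{eq:simplicial}.
\end{lemma}

\begin{proof}
Let $\beta:=\sym(Q)$, and let $\mathcal F$ be the compact set of affine functions $f$ with $\min_Qf=0$ and $\max_Qf=1$. For $y\in Q$, the inequality $\sym(y,Q)\ge t$ holds exactly when $f(y)\ge t/(1+t)$ for all $f\in\mathcal F$. Hence $\max_{y\in Q}\min_{f\in\mathcal F}f(y)\le\beta$. By the minimax theorem there is a finitely supported random $f\in\mathcal F$ with $\E f(y)\le\beta$ for every $y\in Q$.

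For each $f$ in the support fix a point $y(f)\in Q$ at which $f=1$. Draw $m:=2(\ell+1)$ independent copies $f_i$, and put $y_i:=y(f_i)$. Then $\E\sum_j\sum_{i\ne j}f_i(y_j)\le m^2\beta$. In some outcome, therefore, at least half of the indices $j$ satisfy $\sum_{i\ne j}f_i(y_j)\le2m\beta\le\gamma/4$. Keep $\ell+1$ of these indices and label them $0,\ldots,\ell$. Then
\begin{equation}\label{eq:dominant}
 f_j\ge0\text{ on }Q\,,\qquad f_j(y_j)=1\,,\qquad\sum_{i\ne j}f_i(y_j)\le\frac\gamma4\qquad(j=0,\ldots,\ell)\,.
\end{equation}
The matrix $(f_i(y_j))$ is strictly diagonally dominant by columns and hence invertible, so $y_0,\ldots,y_\ell$ are affinely independent. Let $T$ be their convex hull, and let $P$ be the section of $Q$ by their affine hull.

Take $y=\sum_j\lambda_jy_j\in P$ with $\sum_j\lambda_j=1$. Let $\lambda_j^\pm$ be the positive and negative parts of $\lambda_j$, and put $\nu:=\sum_j\lambda_j^-$. From $f_i(y)\ge0$ we get $\lambda_i^-\le\sum_{j\ne i}f_i(y_j)\lambda_j^+$. Summing over $i$ gives $\nu\le\frac\gamma4(1+\nu)$, so $\nu\le\gamma/3$. Thus
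\[
 y\in(1+\nu)T-\nu T\subseteq T+\gamma(T-T)\,.
\]
Also, \eqref{eq:dominant} gives $\sum_if_i(y)\le1+\frac\gamma4(1+\nu)\le1+\gamma/3$. If $t:=\sym(y,P)$, then $(1+t)y-ty_i\in P$, so $(1+t)f_i(y)\ge t$ for each $i$. Summing yields $(1+t)(1+\gamma/3)\ge(\ell+1)t$, and therefore
\[
 t\le\frac{1+\gamma/3}{\ell-\gamma/3}\le\frac{1+\gamma}\ell\,.\qedhere
\]
\end{proof}

For the other outcome we use Milman's form of Dvoretzky's theorem, with the dependence on $\varepsilon$ due to \citet{Gordon}. Gordon's comparison inequalities apply to arbitrary gauges, so central symmetry is not required.
\begin{itemize}
\item[(F5)] If a convex body $D\subset\R^d$ contains $B_2^d$, $\varepsilon\in(0,1]$ and $1\le k\le c\,\varepsilon^2(\E\|G\|_D)^2$, then some $k$-dimensional section of $D$ admits a $(1+\varepsilon)$-rounding.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Move the Santal\'o point of $S$ to the origin, and set $\alpha:=\gamma/(32\ell)$. Since $k/\varepsilon^2\ge1$, condition \eqref{eq:condition} implies $\alpha^4n\ge8$ when its constant is small enough. In particular $n\ge8$, $\alpha\ge8/n$ and $(\alpha^2/n)^{1/3}\ge n^{-1/2}$. Let $S'$ be the section given by Lemma~\ref{lem:hyperplane}. Every section of $S'$ is a section of $S$.

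If $\sym(S')<\alpha$, then Lemma~\ref{lem:simplex} gives (ii). Otherwise $S'$ contains an ellipsoid $E$ satisfying \eqref{eq:vr}. Put $d:=n-1$, and let $D$ be the image of $S'$ under an affine map that takes $E$ to $B_2^d$. Integration in polar coordinates and Jensen's inequality give
\[
 \E\|G\|_D\ge\E|G|\left(\frac{\vol_d(B_2^d)}{\vol_d(D)}\right)^{1/d}\ge c\,\frac{\alpha^{2/3}n^{1/6}}{\log^2n}\,.
\]
By (F5), alternative (i) holds whenever $k\le c\,\varepsilon^2\alpha^{4/3}n^{1/3}/\log^4n$. This follows from \eqref{eq:condition} when its constant is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BM}]
Apply Theorem~\ref{thm:main} with $k=\ell=m$ and $\gamma:=\varepsilon/(m+1)$. In case (ii), put the centroid of $T$ at the origin. Then $-T\subseteq mT$, so $T+\gamma(T-T)\subseteq(1+\varepsilon)T$.
\end{proof}

\section{Sections of a semialgebraic body}\label{sec:semi}

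When $S$ is semialgebraic, a lack of curvature forces large faces. In this section we use that fact to prove a stronger form of Theorem~\ref{thm:main} for such bodies. Unlike the general argument, this one gives no control over the depth of the section.

\begin{theorem}\label{thm:semi}
Let $S\subset\R^n$ be a semialgebraic convex body, and let $k,\ell$ be positive integers with $k\ell<n$. For every $\varepsilon\in(0,1)$, the body $S$ has a $k$-dimensional section that admits a $(1+\varepsilon)$-rounding, or an $\ell$-dimensional section that is $\varepsilon$-close to a simplex.
\end{theorem}

The sections constructed below may lie in the boundary of $S$. This is not essential, because a boundary section is a limit of parallel sections that meet the interior.

\begin{lemma}\label{lem:face}
Let $F\subset\R^d$ be a semialgebraic convex body, $d\ge1$. If no $k$-dimensional section of $F$ admits a $(1+\varepsilon)$-rounding, then $F$ has a nonempty proper exposed face of dimension at least $d-k$.
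\end{lemma}

\begin{proof}
If $d\le k$, any nonempty proper exposed face will do. Let $d>k$. The lower boundary of $F$ is the graph of a convex semialgebraic function $f$ of $d-1$ variables. Such a function is $C^2$ on some nonempty open set \citep{BCR}. Choose a point of this set at which $\nabla^2f$ has maximal rank $j$, so that the rank equals $j$ nearby. After an affine change of coordinates, the point is $0$, and $f(0)=0$ and $\nabla f(0)=0$. Near the origin, $F$ coincides with the epigraph of $f$.

Suppose that $j\ge k$. Then $\nabla^2f(0)$ is positive definite on some $k$-dimensional subspace $W$. By Taylor's theorem and convexity, the sections $\{w\in W:(w,t)\in F\}$, scaled by $t^{-1/2}$, converge to an ellipsoid as $t\downarrow0$. This contradicts the hypothesis, so $j\le k-1$.

By the constant rank theorem, $\{\nabla f=0\}$ is a manifold of dimension $d-1-j\ge d-k$ near $0$. Its points minimize $f$, so they give points of the exposed face $F\cap(\R^{d-1}\times\{0\})$.
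\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Suppose that the first alternative fails. An exposed face of a semialgebraic body is a semialgebraic section of it. Repeated use of Lemma~\ref{lem:face} therefore gives nonempty sets
\[
 S=F_0\supsetneq F_1\supsetneq\cdots\supsetneq F_{\ell+1}\,,
\]
each an exposed face of the preceding one. The process does not stop earlier because $\dim F_i\ge n-ik\ge1$ for $i\le\ell$. Note that $F_i=S\cap\operatorname{aff}F_i$ for each $i$.

Put the origin in $F_{\ell+1}$, and choose $y_i\in F_i\setminus F_{i+1}$ for $i=0,\ldots,\ell$. There are linear functions $g_i$ with $g_i\ge0$ on $F_i$, $g_i=0$ on $F_{i+1}$, and $g_i(y_i)=1$. In particular the $y_i$ are linearly independent. Consider the compact convex set
\[
 Z:=\Bigl\{z\in\R^{\ell+1}:\sum_{i=0}^\ell z_iy_i\in S\Bigr\}\,.
\]
If $z\in Z$ and $z_j=0$ for all $j<i$, then $\sum_jz_jy_j\in F_i$, and applying $g_i$ shows that $z_i\ge0$.

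Let $\eta:=\varepsilon/(\ell+1)$. We choose $1=t_\ell\ge t_{\ell-1}\ge\cdots\ge t_0>0$ in this order. By compactness and the preceding observation, once $t_i$ is fixed we can take $t_{i-1}$ so small that
\begin{equation}\label{eq:scales}
 z\in Z\,,\quad|z_j|\le2t_{i-1}\ \text{ for all }j<i\qquad\Longrightarrow\qquad z_i\ge-\eta t_i\,.
\end{equation}
Let $T:=\conv\{t_0y_0,\ldots,t_\ell y_\ell\}\subseteq S$ and $P:=S\cap\operatorname{aff}T$. Denote by $\lambda$ the barycentric coordinates of a point of $P$ with respect to $T$, so that $z_i=t_i\lambda_i$.

If $\max_i|\lambda_i|\le2$, then $\lambda_0\ge0$ and \eqref{eq:scales} give $\lambda_i\ge-\eta$ for all $i$, and hence $\max_i|\lambda_i|\le1+\ell\eta<2$. As $P$ is connected and contains $T$, every point of $P$ satisfies $\max_i|\lambda_i|<2$. Thus $P\subseteq\{\lambda_i\ge-\eta\text{ for all }i\}$, which is the dilate of $T$ by the factor $1+\varepsilon$ about its centroid.
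\end{proof}

\section{Sharpness of the dimension of the sections}\label{sec:sharp}

In this section we show that the product $k\ell$ in Theorem~\ref{thm:semi} has the right order. The examples are the products of Euclidean balls
\[
 S_{d,m}:=B_2^d\times\cdots\times B_2^d\subset\R^{dm}.
\]

\begin{theorem}\label{thm:sharp}
Every section of $S_{d,m}$ of positive dimension has symmetry at least $1/m$. Every section of $S_{d,m}$ that admits a $2$-rounding has dimension at most $1+8d+16\log m$.
\end{theorem}

For $n=dm$ and $d\ge\log m$, alternative (i) of Theorem~\ref{thm:main} therefore requires $k\le25d$, and alternative (ii) requires $\ell\le2m$. Taking $d=m$ shows that no statement of this kind can hold with $k=\ell$ of larger order than $\sqrt n$. Since $S_{d,m}$ is semialgebraic, Theorems~\ref{thm:semi} and~\ref{thm:sharp} show that $\sqrt n$ is the exact order for semialgebraic bodies. We do not know whether it is attained for all convex bodies.

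\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $P=S_{d,m}\cap A$ be a section, and write $x=(x_1,\ldots,x_m)$ with $x_i\in\R^d$. For the first claim we use the analytic center, as in \citet{Sonnevend}. Put $q_i(x):=1-|x_i|^2$. If $q_i$ vanishes on $P$, then $x_i$ is constant on $A$ by strict convexity of the ball, and we discard the index $i$. Let $z$ maximize $\sum_i\log q_i$ over $P$, the sum running over the remaining indices. For $v\in A-z$ write
\[
 \frac{q_i(z+v)}{q_i(z)}=1+b_i(v)-Q_i(v)\,,
\]
where $b_i$ is linear and $Q_i$ is a nonnegative quadratic form. Optimality of $z$ gives $\sum_ib_i(v)=0$. If $z+v\in P$, then $b_i(v)\ge-1$ for all $i$. Hence $b_i(v)\le m-1$ and $Q_i(v)\le m$, so
\[
 \frac{q_i(z-v/m)}{q_i(z)}\ge1-\frac{m-1}m-\frac m{m^2}=0\,.
\]
Thus $z-v/m\in P$, and $\sym(z,P)\ge1/m$.

For the second claim, suppose that $z+MB_2^k\subseteq P\subseteq z+2MB_2^k$, where $M:\R^k\to\R^{dm}$ is injective with blocks $M_1,\ldots,M_m$. Let $\Pi_i$ be the orthogonal projection onto $(\ker M_i)^\perp$, which has rank at most $d$. If $|\Pi_iu|\le1$, then $z_i+M_iu=z_i+M_i\Pi_iu\in B_2^d$. So $\max_i|\Pi_iu|\le1$ implies $z+Mu\in P$, and hence $|u|\le2$. By homogeneity, $|u|\le2\max_i|\Pi_iu|$ for all $u\in\R^k$. Taking $u=G$ and using Gaussian concentration,
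\[
 \sqrt{k-1}\le\E|G|\le2\,\E\max_i|\Pi_iG|\le2\bigl(\sqrt d+\sqrt{2\log m}\bigr)\,.
\]
Squaring gives the stated bound.
\end{proof}

\end{document}
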